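# Warm-Started Pop-SAMC Learns Its Weights Before Its Chains Mix

Claude

*Autonomous unpublished manuscript*

We show that a large Pop-SAMC population, started evenly over the $m$ subregions and in equilibrium within each, can correct its weights in far fewer iterations than the relaxation time $\tau$ of the perfectly weighted sampler. The result has three parts. (i) For any lazy Metropolis–Hastings sampler, a polynomially small initial error and polynomially many chains, the error is cut by any fixed factor in $O(\tau^{1/(2-\zeta)})$ iterations when the gain is proportional to $m/t^\zeta$ with $0<\zeta<1$. With a tuned gain constant, $O(\sqrt\tau)$ iterations suffice. (ii) If the chains are refreshed within their subregions, an explicit smoothness condition admits initial errors of order one. The final error is then asymptotically a Bessel function of the sampler's generator, applied to the initial error. (iii) On a line of subregions, no gain sequence improves on the order $\sqrt\tau$.

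## Motivation-I

The double-parallel algorithm of Liang (2016) samples each subset posterior by population stochastic approximation Monte Carlo (Pop-SAMC). Liang recalls Geyer's objection to many short runs and sets against it a theorem of Song, Wu and Liang (2014): with gain $t_0/t^\zeta$ and $1/2<\zeta<1$, interacting chains are asymptotically more efficient than one long chain.

That theorem fixes the number of chains and lets $t\to\infty$, so each of its runs is long. We ask the question that it leaves open:

*Can the interaction produce the right weights while every chain is still much too short to have mixed?*

## Motivation-II

The usual analysis treats the chains as being in equilibrium with the current weights, which gives a first-order equation for the weights. Short chains behave differently:

- A wrong weight drives a net flux of chains between subregions.
- The population histogram accumulates this flux.
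- The weights accumulate the histogram.

The error in the weights therefore determines their acceleration, and a decreasing gain acts as friction. Pop-SAMC behaves as a momentum method although it contains no momentum term.

## Strategy I: long runs

- **One chain:** Wang and Landau (2001) introduced the weight update. Liang, Liu and Carroll (2007) and Fort et al. (2015) prove convergence as $t\to\infty$.
- **A fixed population:** Song, Wu and Liang (2014) prove a central limit theorem. Bornn et al. (2013) remark that limit theorems of this type do not explain the gains seen in practice.
- **An infinite population:** Lelièvre, Rousset and Stoltz (2007) treat the adaptive biasing force method without assuming equilibrium. There the histogram relaxes diffusively.

## Strategy II: inertia

- **Explicit momentum:** Dai and Liu (2020) add a momentum term to the Wang–Landau update.
- **Self-repelling walks:** Maggs (2025) linearizes a many-walker model of Tóth and Werner (2002), obtains a wave equation, and observes the waves in simulation. This is the closest precedent for our mechanism. Eberle and Lörler (2025) show that one self-repelling walk on a cycle of $m$ sites, together with its local time, has relaxation time at least of order $m^{3/2}$.
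- **Vanishing friction:** Bessel-type limits are known for algorithms designed with momentum (Su, Boyd and Candès, 2016; Berthier and Li, 2022).

We are not aware of an earlier proof of a square-root speedup for Pop-SAMC or for multiple-walker Wang–Landau sampling.

## Pop-SAMC Algorithm

Let $\psi$ be an unnormalized density on a space partitioned into $E_1,\dots,E_m$, where $m\ge2$ and $w_i=\int_{E_i}\psi\in(0,\infty)$. We use equal desired frequencies $1/m$. An iteration with $\kappa$ chains has two steps.

1. (Population sampling) Each chain independently takes one Metropolis–Hastings step for the density proportional to $\sum_i e^{-\theta_{t,i}}\psi\,1_{E_i}$. Let $\mu_{t+1}$ be the empirical distribution of the new states.
2. ($\theta$-updating) Set $\theta_{t+1,i}=\theta_{t,i}+a_{t+1}\{\mu_{t+1}(E_i)-1/m\}$.

The goal is $\theta^*_i=\log w_i+\text{const}$. We choose the constant so that the error $u_t=\theta_t-\theta^*$ sums to zero. Put $b_t=a_t/m$ and $y_t(i)=m\mu_t(E_i)-1$, so that

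$$u_{t+1}=u_t+b_{t+1}y_{t+1}.$$

We also write $B_T=\sum_{t=1}^Tb_t$ and $b_0=b_1$.

Let $P_u$ be the sampling kernel at weights $\theta^*+u$. The *ideal sampler* $P=P_0$ has stationary density $f=\sum_i\psi1_{E_i}/(mw_i)$. Norms and inner products are those of $L^2(f)$. A vector in $\mathbb R^m$ is regarded as a function constant on each subregion, so $\|u\|^2=m^{-1}\sum_iu_i^2$. Put $A=I-P$ and $\mathcal E(h)=\langle h,Ah\rangle$, and let $1/\tau$ be the spectral gap of $P$.

## Theoretical Justification

**A1** In a sampling step, a chain stays put with probability $1/2$ and otherwise uses a fixed proposal density $q$. Moreover $\tau<\infty$.

**A2** The gain is $a_t=\min(m/2,\;t_0/t^\zeta)$, with $t_0>0$ and $0<\zeta\le1$.

**A3** The vector $\theta_0$ is deterministic. Exactly $\kappa/m$ chains start in each $E_i$, drawn independently from $\psi$ restricted to $E_i$.

**A4** Before every sampling step, each chain is independently redrawn from $\psi$ restricted to its current subregion.

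Neither A3 nor A4 requires knowledge of the $w_i$. The first theorem concerns the algorithm without A4, on any state space.

**Theorem 1.** *Assume A1–A3 and $u_0\ne0$. For $T\ge1$ put*

$$\varepsilon_T=b_T+\frac{\tau+T}{b_TT^2},\qquad \omega=m^5T^3\|u_0\|+\frac{(mT)^{3/2}}{\sqrt\kappa\,\|u_0\|}.$$

*There are constants $C,\nu>0$, depending only on $\zeta$, such that*

$$\mathbb E\min\left(1,\frac{\|u_T\|}{\|u_0\|}\right)\le C(\varepsilon_T^{\nu}+\omega).$$

The term $\omega$ is small for a polynomially small initial error and polynomially many chains. The term $\varepsilon_T$ is small in each of the following cases, where $K$ is a large constant.

- The ratio $t_0/m$ is fixed, $\zeta<1$, and $T\ge K\tau^{1/(2-\zeta)}$.
- $K\sqrt\tau\le T\le\tau$, and $t_0$ is chosen so that $b_T=1/K$. Then $\varepsilon_T\le3/K$.

Under A4 we can treat much larger errors and identify the limit. For fixed weights, the subregion label of a chain is then a Markov chain. Whenever A4 is assumed, $P_u$, $A$, $\mathcal E$ and $\tau$ refer to this label chain. Put

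$$c_{ij}=P(i,j)/m,\qquad M=\max\{1/c_{ij}: i\ne j,\ c_{ij}>0\}.$$

With $\beta=1/(2-\zeta)$, define

$$\Lambda(z)=\sum_{n\ge0}\frac{\Gamma(\beta)(-\beta^2z)^n}{n!\,\Gamma(\beta+n)}=\Gamma(\beta)\,(\beta\sqrt z)^{1-\beta}J_{\beta-1}(2\beta\sqrt z).$$

We have $\Lambda(0)=1$. The standard bound $J_{\beta-1}(x)=O(x^{-1/2})$ gives $\Lambda(z)=O(z^{-\zeta/(8-4\zeta)})$ as $z\to\infty$.

**Theorem 2.** *Consider a sequence of problems satisfying A1–A4 with a fixed $\zeta$. Suppose that $T\to\infty$, $T/\tau\to0$, $b_T\to0$, $\tau\mathcal E(u_0)=O(1)$, and*

$$\delta:=M(\sqrt T+B_T)\left\{\mathcal E(u_0)+\frac{mB_T}{\kappa}\right\}\to0 .$$

*(a) In probability,*

$$\|u_T-\Lambda(b_TT^2A)\,u_0\|\to0 .$$

*In particular, $\|u_T-u_0\|\to0$ if $b_TT^2/\tau\to0$, and $\|u_T\|\to0$ if $b_TT^2/\tau\to\infty$.*

*(b) Suppose also that $Tb_T\ge1$. The law of the label path of a uniformly chosen chain is within $o(1)$, in total variation, of that of a stationary $T$-step run of the ideal sampler.*

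By part (b), the interaction does not make an individual chain move faster. A typical chain looks like an ordinary run of length $o(\tau)$, and yet the weights can converge.

For the lower bound, consider the *line model*. Its states are $1,\dots,m$, each forming its own subregion, and $\psi(i)=e^{h(i/m)}$. The proposal is $i\pm1$ with probability $1/2$ each, and moves out of range are rejected. We take $\theta_0=0$ and assume A1 and A3. Here A4 holds trivially and $\tau=\sin^{-2}(\pi/2m)\asymp m^2$.

**Theorem 3.** *In the line model, let $8\mid m$ and $T\le m/8$. For every deterministic gain sequence and every population size, there is a $2$-Lipschitz function $h$ for which $\mathbb P(\|u_T\|\ge1/8)\ge1/2$.*

The proofs are in the Appendix.

## Example 1

Assume A1–A4 with ordered subregions, such as energy bands. Suppose that only neighbouring subregions communicate, and that $P(i,i+1)$ is bounded below by a positive constant as $m\to\infty$. Let the initial error change by $O(1/m)$ between neighbours. The initial estimates of the ratios $w_i/w_j$ may thus be wrong by constant factors.

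Here $M\asymp m$ and $\mathcal E(u_0)=O(m^{-2})$. Also $\tau\asymp m^2$, by (7) below and the test function $i\mapsto i$. Take $\kappa\ge m^4$ and $1\ll T\ll m^2$. Then $\delta\to0$ whenever $B_T=o(m)$, and Theorem 2 gives the following limits in probability.

| Gain | Iterations | Outcome |
|---|---|---|
| $t_0/m$ fixed, $\zeta=1$ | $T\ll m^2$ | $u_T-u_0\to0$ |
| $t_0/m$ fixed, $1/2<\zeta<1$ | $T\ll m^{2/(2-\zeta)}$ | $u_T-u_0\to0$ |
| $t_0/m$ fixed, $1/2<\zeta<1$ | $m^{2/(2-\zeta)}\ll T\ll m^2$ | $u_T\to0$ |
| $b_T=(m/T)^{7/4}$, $0<\zeta\le1$ | $m\ll T\ll m^2$ | $u_T\to0$ |

In the first three rows, $B_T=O(\sqrt T)$. In the last row, $b_t\le\min(1,b_TT/t)\le(b_TT/t)^{2/3}$ gives $B_T\le3m(m/T)^{1/6}$.

In the last two rows the convergence is uniform over the subregions. Indeed, (10) below gives $\mathcal E(u_T)=O_p(m^{-2})$, and (7) then gives $\|u_T\|_\infty\to0$. A stationary ideal run has mean squared label displacement at most $T$. So a typical chain ends only $O_p(\sqrt T)=o_p(m)$ subregions from its start.

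## Example 2

In the line model, take $\psi(i)=\exp\{\cos(\pi(i-\frac12)/m)\}$. Then $u_0=-\theta^*$ is an eigenvector of $A$ with eigenvalue $1/\tau$. Let $\kappa\ge m^4$ and $m\ll T\ll m^2$, and choose $t_0$ so that $b_TT^2/\tau=s$ for a fixed $s>0$. Theorem 2 gives

$$\theta_T=\{1-\Lambda(s)\}\,\theta^*+o_p(1).$$

For $\zeta=1$ the factor is $1-J_0(2\sqrt s)$. Near $s=3.67$ the weights overshoot their limit by about 40%. The usual first-order approximation predicts no overshoot.

## Discussion

- In Example 1, with $t_0/m$ fixed and $1/2<\zeta\le1$, short runs can succeed exactly when $\zeta<1$. This is a counterpart, in numbers of iterations, of the variance comparison of Song, Wu and Liang (2014). Tuning $t_0$ removes the distinction.
- The saving is in fork–join iterations, not in total work. Our population sizes are polynomial but large.
- Some restriction on the start is necessary, because a weight can fall by at most $B_T$ in $T$ iterations. We have not treated rough errors of order one or unevenly spread populations. A3 also presumes that one can sample within each subregion.
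- The redraws in A4 need not be exact. If each is within $\epsilon$ of exact in total variation, coupling shows that the law of the whole run changes by at most $\kappa T\epsilon$.
- Methods that record transitions and solve for the weights globally (Wang and Swendsen, 2002) can also avoid mixing. Theorem 3 concerns only Pop-SAMC, whose update uses nothing but the current histogram.

## Appendix: Proofs

Throughout, $C$ denotes a constant depending at most on $\zeta$. Inverses are taken on mean-zero functions, where A1 gives $\tau^{-1}I\le A\le I$. Put $\|h\|_*^2=\langle h,A^{-1}h\rangle$, so that $\|h\|\le\|h\|_*$. Let $\Pi$ be the orthogonal projection that averages within subregions. Under A4 we work on the labels, and $\Pi=I$.

### A.1 The flux

Put $g(x,x')=f(x)q(x,x')/2$ and $d=u(x)-u(x')$. Starting from $f$, accepted moves of $P_u$ have density

$$F_u(x,x')=\min\{g(x,x'),\,e^{d}g(x',x)\}.$$

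The function $c=F_0$ is symmetric, and

$$F_u(x,x')=e^dF_u(x',x),\qquad e^{-|d|}c\le F_u\le e^{|d|}c. \tag{1}$$

Hence, for $|d|\le1$ and any function $\rho$,

$$\begin{gathered}(1+\rho(x))F_u(x,x')-(1+\rho(x'))F_u(x',x)=c(x,x')\{\rho(x)-\rho(x')+d+R\},\\ |R|\le C|d|\,(|d|+|\rho(x)|+|\rho(x')|),\end{gathered}\tag{2}$$

where $R$ is antisymmetric in $(x,x')$. The relations (1) survive integration over $E_i\times E_j$. Thus (1) and (2) also hold for the label chain, with conductances $c_{ij}$.

### A.2 The linear system

We will compare the algorithm with

$$r_{t+1}=Pr_t-Av_t,\qquad v_{t+1}=v_t+b_{t+1}\Pi r_{t+1},\qquad (r_0,v_0)=(0,u_0). \tag{3}$$

Define $V_b(r,v)=b\|r\|_*^2+\|v\|^2$.

**Lemma 1.** *Let $0<b\le1/2$, $v=\Pi v$, $r'=Pr-Av$ and $v'=v+b\Pi r'$. Then*

$$V_b(r',v')\le V_b(r,v)-b\|r\|^2-\tfrac b2\mathcal E(v).$$

*Proof.* Since $r'=r-A(r+v)$,

$$\|r'\|_*^2=\|r\|_*^2-2\langle r,r+v\rangle+\mathcal E(r+v),$$

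$$\|v'\|^2\le\|v\|^2+2b\langle v,r\rangle-2b\langle v,A(r+v)\rangle+b^2\|r'\|^2 .$$

So $V_b$ increases by at most $b\{-2\|r\|^2+\mathcal E(r)-\mathcal E(v)+b\|r'\|^2\}$. The operators $P$ and $A$ are nonnegative with sum $I$. Cauchy–Schwarz therefore gives $\|r'\|^2\le\langle r,Pr\rangle+\mathcal E(v)$. Substitute this and use $\mathcal E(r)+\langle r,Pr\rangle=\|r\|^2$. ∎

Since $b_t$ is nonincreasing, each step of (3) is a contraction from the norm $V_{b_t}^{1/2}$ to the norm $V_{b_{t+1}}^{1/2}$. In particular, a perturbation added at one step never grows afterwards.

**Lemma 2.** *Under A2, $\|v_T\|\le C\varepsilon_T^\nu\|u_0\|$ for some $\nu=\nu(\zeta)>0$.*

*Proof.* Write $V_t=V_{b_t}(r_t,v_t)$. We first show that $V_{2n}$ is at most a fixed fraction of $V_n$ whenever

$$n\ge2,\qquad b_n<\frac12,\qquad \alpha^2:=\frac{\tau+n}{b_{2n}n^2}\le\frac1{64}. \tag{4}$$

Put $|h|^2=\|h\|_*^2+n\|h\|^2$. By Lemma 1,

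$$V_t-V_{t+1}\ge(b_t-b_{t+1})\|r_t\|_*^2+b_{t+1}\|r_t\|^2.$$

For $n\le t<2n$ we have $b_t-b_{t+1}\ge\zeta b_t/(2n)$ and $b_{t+1}\ge b_t/2$. Therefore

$$S:=\sum_{t=n}^{2n-1}b_t|r_t|^2\le\frac{2n}{\zeta}(V_n-V_{2n}).$$

To control $v_t$ we use a cross term, as in hypocoercivity arguments (Dolbeault, Mouhot and Schmeiser, 2015). Let $H=A(I+nA)^{-1}$, so that $|h|^2=\langle h,H^{-1}h\rangle$. On the range of $\Pi$, put $G=\Pi H\Pi$ and $[g,h]=\langle g,G^{-1}h\rangle$. Then

$$[\Pi h,\Pi h]=\sup_{\phi=\Pi\phi}\{2\langle h,\phi\rangle-\langle\phi,H\phi\rangle\}\le|h|^2 .$$

Set $\tilde r_t=\Pi(I+nA)^{-1}r_t$. The last inequality gives

$$[\tilde r_t,\tilde r_t]\le\|r_t\|_*^2,\qquad[\Pi Hr_t,\Pi Hr_t]\le\|r_t\|^2/n,\qquad[v_t,v_t]\le(\tau+n)\|v_t\|^2.$$

Let $Z_t=[\tilde r_t,v_t]$. Then $|Z_t|\le\alpha nV_n/2$ for $n\le t\le2n$. By (3), $\tilde r_{t+1}-\tilde r_t=-Gv_t-\Pi Hr_t$. For $n\le t<2n$ it follows that

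$$\begin{aligned}Z_{t+1}-Z_t&=-\|v_t\|^2-[\Pi Hr_t,v_t]+b_{t+1}[\tilde r_{t+1},\Pi r_{t+1}]\\&\le-\tfrac12\|v_t\|^2+\tfrac12b_t|r_t|^2+b_{t+1}|r_{t+1}|^2,\end{aligned}$$

where we used $(\tau+n)/n\le nb_t$. Summing over $n\le t\le2n-2$ gives $\sum\|v_t\|^2\le2\alpha nV_n+3S$. Hence

$$\frac n2V_{2n}\le\sum_{t=n}^{2n-2}V_t\le2\alpha nV_n+4S.$$

It follows that $V_{2n}\le\frac12V_n+\frac{16}\zeta(V_n-V_{2n})$, that is,

$$V_{2n}\le\frac{16+\zeta/2}{16+\zeta}\,V_n.$$

We may assume $\varepsilon_T\le1$. Note that $\varepsilon_T^2\ge1/T$ and that $tb_t$ is nondecreasing. Thus (4) holds for all $n$ between $8\sqrt{\varepsilon_T}\,T$ and $T/2$. This range contains at least $\frac12\log_2(1/\varepsilon_T)-5$ powers of two. Applying the contraction at each of them proves the lemma. ∎

### A.3 Proof of Theorem 1

We may assume $\omega\le1$. Put $\eta=2\sqrt m\|u_0\|$, so that $m^2T\eta\le1$. Run a truncated algorithm whose sampling step uses $\tilde u_t=u_t1\{\|u_t\|_\infty\le\eta\}$. It agrees with Pop-SAMC until the first truncation.

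For a deterministic function $h$ with $|h|\le1$ and for $t\le T$, telescoping gives

$$(\mu_t-f)h=\xi+\sum_{s<t}\mu_s(P_{\tilde u_s}-P)P^{t-1-s}h, \tag{5}$$

where

$$\xi=(\mu_0-f)P^th+\sum_{s<t}(\mu_{s+1}-\mu_sP_{\tilde u_s})P^{t-1-s}h.$$

The terms of $\xi$ are martingale differences, each of variance at most $1/\kappa$.

The acceptance probability has the form $\alpha_d(x,x')=\min\{1,e^dg(x',x)/g(x,x')\}$, which is $1$-Lipschitz in $d$. So $|(P_{\tilde u}-P)h|\le2\eta$, and (5) yields

$$\mathbb E|(\mu_t-f)h|\le\epsilon:=2T\eta+\sqrt{2T/\kappa}. \tag{6}$$

Next we replace $\mu_s$ by $f$ in (5). We have

$$(P_{\tilde u}-P)h=\sum_{i\ne j}\int_0^{\tilde u_i-\tilde u_j}\phi_{ij,z}\,dz,$$

$$\phi_{ij,z}(x)=\tfrac12 1_{E_i}(x)\int_{E_j}q(x,x')\,\partial_z\alpha_z(x,x')\{h(x')-h(x)\}\,dx'.$$

Each $\phi_{ij,z}$ is deterministic and bounded by one. Apply (6) to it and integrate over $|z|\le2\eta$. This gives

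$$\mathbb E|(\mu_s-f)(P_{\tilde u_s}-P)h|\le4m^2\eta\epsilon .$$

Also, (2) with $\rho=0$ gives $|f(P_{\tilde u}-P)h+\langle A\tilde u,h\rangle|\le C\eta^2$.

Define $\rho_0=0$ and $\rho_{t+1}=P\rho_t-A\tilde u_t$, and put $e_t=y_t-\Pi\rho_t$. Take $h=1_{E_i}$ in (5), and apply the last two bounds to the functions $P^{t-1-s}h$. Since $m^2T\eta\le1$,

$$\mathbb E|e_t(i)|\le Cm\big(m^2T^2\eta^2+\sqrt{T/\kappa}\big).$$

Now $\|e_t\|\le m^{-1/2}\sum_i|e_t(i)|$. So $\Delta=\sum_{t=1}^T\|e_t\|$ satisfies $\mathbb E\Delta\le C\omega\|u_0\|$.

Up to the first truncation, $(\rho_t,u_t)$ solves (3) with the added perturbations $(0,b_te_t)$. Lemma 1 gives $\|u_t-v_t\|\le\Delta$ and $\|v_t\|\le\|u_0\|$. On the event $\Delta\le\|u_0\|$ we obtain $\|u_t\|_\infty\le\sqrt m\|u_t\|\le\eta$, so by induction no truncation occurs. The original algorithm therefore satisfies

$$\min\left(1,\frac{\|u_T\|}{\|u_0\|}\right)\le\frac{\|v_T\|+\Delta}{\|u_0\|}$$

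on that event. Off that event the inequality is trivial. Take expectations and apply Lemma 2. ∎

### A.4 Proof of Theorem 2

**Step 1: two inequalities.** Here $\mathcal E(h)=\sum_{i<j}c_{ij}(h_i-h_j)^2$. For mean-zero $h$,

$$(h_i-h_j)^2\le M\mathcal E(h)\ \text{ if }c_{ij}>0,\qquad\|h\|_\infty^2\le M\|h\|\sqrt{\mathcal E(h)}. \tag{7}$$

The first inequality is immediate. For the second, follow a simple path from a maximizer of $|h|$ to a point where $h$ vanishes or has the opposite sign. Summing the increments of $h|h|$ along it gives

$$\|h\|_\infty^2\le M\sum_{i<j}c_{ij}|h_i-h_j|(|h_i|+|h_j|).$$

Now use Cauchy–Schwarz and $\sum_{j\ne i}c_{ij}\le1/(2m)$. In particular, (7) implies $\tau\le M^2$.

Put $\ell_0=\mathcal E(u_0)+mB_T/\kappa$ and $\ell=\ell_0/\sqrt\delta$. We may assume $\delta<1$ and $T\le\tau$. Then

$$M\ell\sqrt T\le\sqrt\delta,\qquad M\ell B_T\le\sqrt\delta,\qquad T\ell\le\sqrt\delta. \tag{8}$$

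Define

$$W_t=b_t\|y_t\|^2+\mathcal E(u_t),\qquad D_t=\mathcal E(y_t)+\|Au_t\|^2,$$

and let $\sigma$ be the first time that $W_t>\ell$. By A3, $y_0=0$.

**Step 2: the remainder and the noise.** For $t<\sigma$, (7) and (8) give $|u_{t,i}-u_{t,j}|\le1$ whenever $c_{ij}>0$. So (2), with $\rho=y_t$, yields

$$y_{t+1}=Py_t-Au_t+N_t+\xi_t,\qquad N_t(i)=-m\sum_{j\ne i}c_{ij}R_{ij},$$

where $\xi_t$ has conditional mean zero.

Put $Q_t=\sum_{i<j}c_{ij}R_{ij}^2$. Summation by parts gives $\|N_t\|_*^2\le Q_t$. By (2) and (7),

$$Q_t\le C\{M\mathcal E(u_t)+\|y_t\|_\infty^2\}\,\mathcal E(u_t).$$

Writing $b=b_{t+1}$, we obtain

$$bQ_t\le C\big(bM\ell^2+M\ell^{3/2}\sqrt{bD_t}\big). \tag{9}$$

The noise $\xi_t$ is an average of $\kappa$ conditionally independent centred vectors. We have $\|m1_{\{j\}}\|^2=m$. For a possible move from $i$ to $j$, (7) gives $\|m1_{\{j\}}-m1_{\{i\}}\|_*^2\le M$. With $\mathbb E_t$ denoting expectation given the past,

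$$\mathbb E_t\|\xi_t\|^2\le m/\kappa,\qquad\mathbb E_t\|\xi_t\|_*^2\le M/\kappa.$$

**Step 3: stability.** Let $t<\sigma$, $y^\circ=Py_t-Au_t$ and $u^\circ=u_t+by^\circ$. Since $\Pi=I$, Lemma 1 applies to $(A^{1/2}y_t,A^{1/2}u_t)$ and gives

$$b\|y^\circ\|^2+\mathcal E(u^\circ)\le W_t-\tfrac b2D_t.$$

With $e=N_t+\xi_t$, we have $(y_{t+1},u_{t+1})=(y^\circ+e,u^\circ+be)$. Thus

$$W_{t+1}\le W_t-\tfrac b2D_t+2b\langle y^\circ+Au^\circ,e\rangle+2b\|e\|^2 .$$

Now $y^\circ+Au^\circ=(I+bA)Py_t-bA^2u_t$, so $\mathcal E(y^\circ+Au^\circ)\le CD_t$. The conditional mean of the cross term is therefore at most $Cb\sqrt{D_tQ_t}$. Young's inequality, then (9) and Young's inequality again, give

$$\begin{aligned}\mathbb E_tW_{t+1}&\le W_t-\tfrac b4D_t+CbQ_t+2bm/\kappa\\&\le W_t-\tfrac b8D_t+C(bM\ell^2+M^2\ell^3)+2bm/\kappa .\end{aligned}$$

Sum over $t<\sigma\wedge T$ and use (8):

$$\mathbb EW_{\sigma\wedge T}+\mathbb E\sum_{t<\sigma\wedge T}b_{t+1}D_t\le C\ell_0,\qquad\mathbb P(\sigma\le T)\le C\sqrt\delta. \tag{10}$$

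The second bound follows from the first by Markov's inequality. From (8)–(10) and Cauchy–Schwarz we also get

$$\mathbb E\sum_{t<\sigma\wedge T}b_{t+1}Q_t\le C\ell_0.$$

**Step 4: comparison with the linear system.** Add to (3) the perturbations $(e,b_{t+1}e)1\{t<\sigma\}$. On $\{\sigma>T\}$, the perturbed solution at time $T$ is $(y_T,u_T)$. Note that $V_b(e,be)\le2b\|e\|_*^2$.

By Lemma 1, the expected norm of the contribution of the $N_t$ is at most

$$\mathbb E\sum_{t<\sigma\wedge T}\sqrt{2b_{t+1}Q_t}\le C\sqrt{T\ell_0}\le C\sqrt\delta.$$

The contributions of the $\xi_t$ are orthogonal in mean square, because the linear maps in (3) are deterministic. Their sum has expected squared norm at most $2MB_T/\kappa\le2\delta$. Together with (10), this gives

$$\mathbb E\min(1,\|u_T-v_T\|)\le C\sqrt\delta\to0.$$

**Step 5: the Bessel limit.** Passing to subsequences, assume that $b_TT^2/\tau$ converges in $[0,\infty]$. Recall that $\|u_0\|^2\le\tau\mathcal E(u_0)=O(1)$.

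If the limit is infinite, then $\varepsilon_T\to0$, so $v_T\to0$ by Lemma 2. Also $\Lambda(b_TT^2A)u_0\to0$, because $\Lambda$ vanishes at infinity.

Suppose that the limit is finite. We have $v_t=p_t(A)u_0$, where $p_0=1$ and

$$p_t(\lambda)-p_{t-1}(\lambda)=-b_t\lambda\sum_{j<t}(1-\lambda)^{t-1-j}p_j(\lambda).$$

Lemma 1 gives $|p_t|\le1$ on $(0,1]$, and $\Lambda$ is bounded on $[0,\infty)$. The component of $u_0$ with eigenvalues above $L/\tau$ has squared norm $O(1/L)$. It therefore suffices to show that $p_T(\lambda)\to\Lambda(z)$ along any sequence with $\lambda=O(1/\tau)$ and $b_TT^2\lambda\to z$.

Since $tb_t\le Tb_T$, the increments of $p_t(\lambda)$ are $O(1/T)$. So the linear interpolations in $x=t/T$ are uniformly Lipschitz. We have $\lambda T\to0$. Because $b_T\to0$, we also have $b_{\lceil xT\rceil}/b_T\to x^{-\zeta}$ for $0<x\le1$. By Arzelà–Ascoli and dominated convergence, subsequential limits exist and solve

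$$p(x)=1-z\int_0^xs^{-\zeta}\int_0^sp(s')\,ds'\,ds .$$

The continuous solution is unique by Gronwall's inequality. Substituting the series for $\Lambda$ shows that it is $\Lambda(zx^{2-\zeta})$. Taking $x=1$ proves the main assertion of (a). The same spectral truncation gives $\Lambda(b_TT^2A)u_0-u_0\to0$ when $b_TT^2/\tau\to0$.

**Step 6: a single chain.** Let $Y$ follow the chosen chain until time $\sigma$ and move by $P$ afterwards. Its starting label is uniform. It differs from the chosen chain with probability at most $C\sqrt\delta$.

For $t<\sigma$, bound the Kullback–Leibler divergence by the $\chi^2$ divergence. Using (1) and $P(i,i)\ge1/2$,

$$\mathrm{KL}\big(P_{u_t}(i,\cdot)\,\|\,P(i,\cdot)\big)\le C\sum_jP(i,j)(u_{t,i}-u_{t,j})^2 .$$

Average over the choice of chain. By the chain rule and convexity, the divergence of the law of $(Y_0,\dots,Y_T)$ from that of the ideal run is at most

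$$C\ell\,\mathbb E\sum_{t<\sigma\wedge T}(1+\|y_t\|_\infty^2).$$

By (7), $b_T\|y_t\|_\infty^2\le M\sqrt{\ell\,b_{t+1}D_t}$ for these $t$. So (8) and (10) give

$$\mathbb E\sum_{t<\sigma\wedge T}\|y_t\|_\infty^2\le C/b_T\le CT.$$

The divergence is thus at most $CT\ell\le C\sqrt\delta$, and Pinsker's inequality proves (b). ∎

### A.5 Proof of Theorem 3

Let $h_0=0$. Let $h_1$ equal $0$ on $[0,1/4]$, equal $1$ on $[3/4,1]$, and be linear in between.

Couple the two runs by attaching the random numbers to triples consisting of a time, a site, and a rank among the chains at that site. The count and weight at site $i$ at time $t+1$ are determined by these numbers and by the counts, weights and ratios of $\psi$ at sites $i-1,i,i+1$ at time $t$. By induction, $\theta_{T,i}$ depends on the target only through ratios of $\psi$ within distance $T$ of $i$.

Since $T\le m/8$, the two runs have equal weights on the first $m/8$ sites and on the last $m/8$ sites. The two vectors $\theta^*$ differ by some constant $a$ on the first block and by $a+1$ on the second. Hence

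$$\|u_T^{(0)}\|+\|u_T^{(1)}\|\ge\left\{\frac{a^2+(a+1)^2}{8}\right\}^{1/2}\ge\frac14 .$$

For at least one of the two targets, the error is therefore at least $1/8$ with probability at least $1/2$. ∎

## References

- Berthier, R. and Li, M. (2022). Acceleration of gossip algorithms through the Euler–Poisson–Darboux equation. arXiv:2202.10742.
- Bornn, L., Jacob, P. E., Del Moral, P. and Doucet, A. (2013). An adaptive interacting Wang–Landau algorithm for automatic density exploration. *J. Comput. Graph. Statist.* 22.
- Dai, C. and Liu, J. S. (2020). Wang–Landau algorithm as stochastic optimization and its acceleration. *Phys. Rev. E* 101.
- Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.
- Eberle, A. and Lörler, F. (2025). Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo. arXiv:2511.23453.
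- Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2015). Convergence of the Wang–Landau algorithm. *Math. Comp.* 84.
- Lelièvre, T., Rousset, M. and Stoltz, G. (2007). Computation of free energy profiles with parallel adaptive dynamics. *J. Chem. Phys.* 126.
- Liang, F. (2016). Scalable Bayes via double-parallel computing. Slides, December 17.
- Liang, F., Liu, C. and Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.* 102.
- Maggs, A. C. (2025). Dynamics of a bricklayer model: multi-walker realizations of true self-avoiding motion. arXiv:2510.00975.
- Song, Q., Wu, M. and Liang, F. (2014). Weak convergence rates of population versus single-chain stochastic approximation MCMC algorithms. *Adv. Appl. Probab.* 46.
- Su, W., Boyd, S. and Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17.
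- Tóth, B. and Werner, W. (2002). Hydrodynamic equation for a deposition model. In *In and Out of Equilibrium*, Birkhäuser.
- Wang, F. and Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86.
- Wang, J.-S. and Swendsen, R. H. (2002). Transition matrix Monte Carlo method. *J. Stat. Phys.* 106.
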